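\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Span}{\operatorname{Span}}
\newcommand{\iso}{\operatorname{iso}}
\newcommand{\eps}{\varepsilon}

\title{DBSCAN with Ratio One under Differential Privacy,\\ in Every Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qiu and Yi proved that a differentially private (DP) algorithm that reports every DBSCAN cluster must enlarge the radius by a factor of $3$, and may therefore merge distinct clusters. We show that this loss is confined to clusters that depend on a few individuals. In any metric space with $N$ locations, we give a pure-DP mechanism that never merges two exact DBSCAN clusters, and that reports every cluster which withstands the deletion of $\tau$ points and a $(1+\zeta)$-fold increase of the density threshold. On $n$ points, $\tau=n^{o(1)}\cdot\mathrm{poly}(\log N,1/\eps,1/\zeta)$. In Euclidean space, $\tau$ is polynomial in the dimension. Lower bounds show that neither the deletions nor the slack in density can be dropped. The core of the result is a node-private algorithm for connected components. It combines a structural lemma on vertex cuts with a general method for removing the public sample from a semi-private mechanism. The mechanism is information-theoretic and does not run in polynomial time.
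\end{abstract}

\section{Introduction}

\subsection{DBSCAN}
Let $\LL$ be a metric space, and let $P$ be a multiset of at most $n$ points in $\LL$. DBSCAN~\cite{EKSX} takes a radius $\alpha$ and a density threshold $M\ge1$, usually called MinPts. Write $\B(l,\alpha)$ for the open ball around a location $l$. A point $u\in P$ is a \emph{core point} if $|\B(u,\alpha)\cap P|\ge M$. Join two core points when their distance is less than $\alpha$. The components of the resulting graph are the \emph{$(\alpha,M)$-clusters}.

\subsection{DBSCAN under Differential Privacy}
Qiu and Yi~\cite{QY} showed that cluster labels cannot be published privately with any useful accuracy. They proposed to publish approximations of the \emph{spans} $\Span(C)=\bigcup_{u\in C}\B(u,\alpha)$ instead. Adapting the sandwich guarantee of Gan and Tao~\cite{GT}, they require that every $(\alpha,M)$-cluster lie in a published set, and that every published set lie in the span of a $(\rho\alpha,M-\tau)$-cluster. They prove that $\rho\ge3$ is necessary. In $[0,1]^d$ they achieve $\rho=3+\eta$, with $\tau$ exponential in $d$.

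The factor $3$ affects what DBSCAN is used for, which is telling nearby clusters apart. Merging also occurs in the experiments of~\cite{QY}, where the nine clusters of one benchmark are reported as five. However, the instance behind the lower bound is fragile: two heavy groups are joined by a bridge of just two points. A private mechanism cannot detect this bridge, so if it must respect the bridge, it must also join the groups when the bridge is absent. This leaves a basic question open. \emph{If a mechanism may never merge distinct clusters, how much of the true clustering can it still publish?}

\subsection{Robust Clusters}
We show that it can publish every cluster that is robust in the following sense. Fix $\zeta\in[0,1]$ and an integer $\tau\ge0$, and put
\[
M^+=(1+\zeta)M+\tau,\qquad
\Span_\tau(K)=\{l\in\LL:|\B(l,\alpha)\cap K|>\tau\}.
\]
Thus $\Span_\tau(K)$ is the part of $\Span(K)$ that survives any $\tau$ deletions.

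\begin{definition}[Robust Cluster]\label{def:robust}
A nonempty $K\subseteq P$ is a \emph{$(\zeta,\tau)$-robust cluster} if
\begin{enumerate}
\item[(a)] for every $F\subseteq P$ with $|F|\le\tau$, the set $K\setminus F$ lies in a single $(\alpha,M^+)$-cluster of $P\setminus F$; and
\item[(b)] $K\subseteq\Span_\tau(K)$.
\end{enumerate}
\end{definition}

The paths that hold $K$ together may leave $K$ and may be arbitrarily long. For example, two heavy groups joined by $\tau+1$ disjoint chains of safely core points form one robust cluster.

\begin{definition}[Exact Spans]\label{def:exact}
A family $\mathcal S$ of subsets of $\LL$ is \emph{$(\zeta,\tau)$-exact} for $P$ if
\begin{enumerate}
\item every $(\zeta,\tau)$-robust cluster $K$ has $\Span_\tau(K)\subseteq S$ for some $S\in\mathcal S$; and
\item every $S\in\mathcal S$ has $S\subseteq\Span(C)$ for some $(\alpha,M)$-cluster $C$ of $P$.
\end{enumerate}
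\end{definition}

Both conditions use the same radius, and the second refers to the exact output of DBSCAN.

\subsection{Our Contributions}

\paragraph{(1) Ratio one in every metric space (Section~\ref{sec:main})}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\LL$ be any metric space with $N\ge2$ locations. Let $n\ge2$, $\eps,\zeta\in(0,1]$ and $\beta\in(0,1/2]$. For all $\alpha$ and $M$, there is an $\eps$-DP mechanism whose output is $(\zeta,\tau)$-exact with probability at least $1-\beta$, where
\[
\tau=\frac{2^{O(\sqrt{\log n})}}{\zeta\eps^2}\,\log^3\frac{N}{\eps\beta}.
\]
\end{theorem}

In $[0,1]^d$, discretization gives ratio $1+\eta$ with $\tau$ polynomial in $d$ and $\log(1/\eta)$. For comparison, the bound of~\cite{QY} for ratio $3+\eta$ contains the factor $(1+8\sqrt d/\eta)^d$. Section~\ref{sec:relation} shows that exact spans also satisfy the ratio-$3$ guarantee, up to the factor $1+\zeta$ in density.

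\paragraph{(2) Lower bounds (Section~\ref{sec:lower})}
Robustness to deletions is needed on every input. The slack $\zeta$ is needed as well: with $\zeta=0$, one must have $\tau=\Omega(n^{1/6})$.

\paragraph{(3) Node-private connected components (Sections~\ref{sec:conn} and~\ref{sec:main})}
In a general metric space, one point can be the only link between very many groups. The underlying task is therefore to find the components induced by a private set of vertices in an arbitrary public graph. Running DBSCAN on subsamples does not solve it, since subsampling destroys long chains. We first solve it under the assumption that a tiny random sample of the points is public, while the other points are used privately.

\paragraph{(4) Removing a public sample (Section~\ref{sec:remove})}
We then remove that assumption by a general theorem. If a mechanism is private except that it reveals a sufficiently sparse random sample, then the expectations of many arbitrary tests of its output can be released under pure DP.

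\subsection{Other Related Work}
To our knowledge,~\cite{QY} is the best earlier guarantee for private DBSCAN. High-dimensional private algorithms are known for finding one dense ball~\cite{GKM} and for approximate counting in balls~\cite{AIMN,ABS}. Arbitrary counting queries can be answered with relative error~\cite{PREM}. These results do not address connectivity. Gomory--Hu trees and minimum cut values have been studied under edge privacy~\cite{GH,APMC}, where an individual affects one edge. Under node privacy,~\cite{KRST} estimates the number of components, but does not identify them. Judging accuracy by what survives a few deletions follows the shifted inverse mechanism~\cite{FDY}, which does so for a single monotone function.

Our proofs use several known ideas. Mechanisms assisted by public data originate in semi-private learning~\cite{BNS}. Lemma~\ref{lem:hub} builds on the analysis of the node multiway cut LP by Garg, Vazirani and Yannakakis~\cite{GVY}, and on the disjointness of isolating vertex cuts~\cite{LNPSY}. Section~\ref{sec:remove} uses a maximum of likelihoods discounted by distance, in the spirit of private extension~\cite{BCSZ}. Fitzsimons~\cite{Fit} recently combined such an envelope with a sampling argument to release linear queries. We iterate the envelope and renormalize it locally, using ball growing as in~\cite{CKR}.

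\section{Preliminaries}
The bound $n\ge2$ on the size of a dataset is public. Two datasets are \emph{neighbors} if one is the other plus one point. A mechanism is \emph{$\eps$-DP} if, between neighbors, the probability of any event changes by a factor of at most $e^\eps$. We use post-processing, adaptive composition (privacy parameters add) and group privacy (a factor $e^{k\eps}$ for $k$ changes)~\cite{DR}.

\begin{theorem}[Exponential Mechanism~\cite{MT}]\label{thm:em}
Let $s(P,o)$ be a score on a finite set $O$ that changes by at most $\Delta$ between neighbors. Drawing $o$ with probability proportional to $e^{\eps_0s(P,o)}$ is $2\Delta\eps_0$-DP. With probability at least $1-\beta$, the score of $o$ is within $\ln(|O|/\beta)/\eps_0$ of the maximum.
\end{theorem}

From Section~\ref{sec:conn} on, $G$ is a public graph on a finite set $V$ with $|V|\ge2$, and a dataset is a set $P\subseteq V$ with $|P|\le n$. We write $G[P]$ for the induced subgraph. A set \emph{covers} a vertex if it contains that vertex or one of its neighbors.

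To encode DBSCAN, take $V=\LL\times\{1,\dots,n\}$, where $(l,j)$ stands for the $j$-th point at location $l$. Join two vertices if their locations are at distance less than $\alpha$. Neighboring multisets become neighboring sets.

\section{Exact Spans and the Sandwich Guarantee}\label{sec:relation}

\begin{lemma}
Every $(\alpha/3,M^++\tau)$-cluster $C$ lies in a $(\zeta,\tau)$-robust cluster.
\end{lemma}
\begin{proof}
Let $K$ be the union of the sets $K_u=P\cap\B(u,\alpha/3)$ over $u\in C$. Each $K_u$ has at least $M^++\tau$ points, at pairwise distances less than $\alpha$. This gives (b). After at most $\tau$ deletions, each $K_u$ keeps at least $M^+$ points, so these are $(\alpha,M^+)$-core points. If $u$ and $u'$ are at distance less than $\alpha/3$, then all distances between $K_u$ and $K_{u'}$ are less than $\alpha$. This gives (a).
\end{proof}

Exact spans are therefore sandwiched between the clusterings at radii $\alpha/3$ and $\alpha$. The ratio is $3$ for arbitrary clusters, as~\cite{QY} shows it must be, and it is $1$ for robust clusters.

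\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lb1}
Suppose an $\eps$-DP mechanism satisfies Condition~2 of Definition~\ref{def:exact} with probability at least $1-\beta$ on every input. Suppose that after some $k$ points are deleted from $P$, no $(\alpha,M)$-cluster has a span containing $K$. Then on input $P$, the probability that a published set contains $K$ is at most $e^{k\eps}\beta$.
\end{theorem}
\begin{proof}
On the smaller dataset this event violates Condition~2, so it has probability at most $\beta$. Apply group privacy.
\end{proof}

So on any input, a cluster that $\eps^{-1}\ln\frac1{2\beta}$ deletions can break is missed at least half of the time. Next we show that the slack in density cannot be purely additive. The proof is a reconstruction attack~\cite{DN,DY}.

\begin{theorem}\label{thm:lb2}
For infinitely many $n$, there are a metric space with at most $n$ locations and a threshold $M$ with the following property. Every $1$-DP mechanism whose output is $(0,\tau)$-exact with probability at least $0.9$ on every input has $\tau=\Omega(n^{1/6})$.
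\end{theorem}
\begin{proof}
Let $k$ be a power of two, $M=2k$ and $n=5k^3$. We may assume $\tau\le k$. Let $h_1,\dots,h_k$ be the rows of a Hadamard matrix, with $h_1$ all ones.

The locations are $q_j$, $x_{i,\theta}$ and $y_{i,\theta}$, for $i,j,\theta\in\{1,\dots,k\}$. The location $x_{i,\theta}$ is at distance $\alpha/2$ from $y_{i,\theta}$ and from each $q_j$ with $h_{ij}=1$. All other distances between distinct locations equal $\alpha$. Given $b\in\{0,1\}^k$, place $b_j$ points at $q_j$ and $M+2\tau-\theta$ points at $x_{i,\theta}$. Put $s_i=\sum_{j:h_{ij}=1}b_j$.

The ball around $x_{i,\theta}$ holds $M+2\tau-\theta+s_i$ points. If $\theta\le s_i$, the points at $x_{i,\theta}$ form a robust cluster $K$ with $y_{i,\theta}\in\Span_\tau(K)$. If $\theta>s_i+2\tau$, they are not core points, and $y_{i,\theta}$ lies in no span. An exact output thus confines each $s_i$ to an interval of length $2\tau$. Hence it determines each $\langle h_i,b\rangle=2s_i-s_1$ to within $4\tau$.

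By orthogonality, this gives $\hat b$ with $\|\hat b-b\|_2^2\le16\tau^2$. Rounding $\hat b$ errs on at most $64\tau^2$ bits. For uniform $b$, privacy forces each bit to be wrong with probability at least $1/(1+e)>1/4$. Therefore $k/4\le64\tau^2+0.1k$, and $\tau=\Omega(\sqrt k)$.
\end{proof}

\section{Connectivity with a Public Sample}\label{sec:conn}

Consider a mechanism $\A(P,\Y)$ that receives, besides $P$, a tuple $\Y=(Y_0,\dots,Y_R)$ of subsets of $V$. We call it \emph{$\eps_1$-semi-private} if $P\mapsto\A(P,\Y)$ is $\eps_1$-DP for every fixed $\Y$, whether or not the sets $Y_i$ lie in $P$. We call $\Y$ a \emph{$p$-sample} of $P$ if each point of $P$ joins each $Y_i$ independently with probability $p$.

Given $\eps_1,p\in(0,1]$, set
\[
R=\lceil8\ln(n+1)\rceil,\quad q=400Rn^2,\quad \eps_0=\frac{\eps_1}{10R},\quad
t=\Big\lceil\frac{40\ln q}{\eps_0}\Big\rceil,\quad \tau_0=\Big\lceil\frac{8t}{p}\Big\rceil.
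\]

\begin{theorem}\label{thm:semi}
There is an $\eps_1$-semi-private mechanism that outputs a partition $\Pi$ of $Y_0$. If $\Y$ is a $p$-sample of $P$, then with probability at least $0.99$:
\begin{enumerate}
\item every class of $\Pi$ lies in one component of $G[P]$; and
\item for any two classes $A\ne A'$, there is $F\subseteq P\setminus(A\cup A')$ with $|F|<\tau_0$ such that $G[P\setminus F]$ has no path from $A$ to $A'$.
\end{enumerate}
Moreover, with probability at least $0.99$, $\Pi$ equals a random partition $\Pi^*$ that always satisfies item~1 and whose restrictions to the components of $G[P]$ are mutually independent.
\end{theorem}

\subsection{Hubs}
Let $\Gamma$ be a graph with an independent set $T$ of \emph{terminals}. For a terminal $B$ and a set $Z$ of non-terminals, let $\iso_Z(B)$ be the least number of non-terminals whose removal from $\Gamma-Z$ separates $B$ from all other terminals.

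Deleting one vertex can lower this number for many terminals at once, and this is the obstacle to node privacy. The next lemma confines the effect to a fixed set of \emph{hubs}. It also shows that each hub has its own way out to the terminals. The \emph{load} of a vertex is the amount of flow that visits it.

\begin{lemma}[Hub Lemma]\label{lem:hub}
There is a set $\HH$ of non-terminals, depending only on $(\Gamma,T)$, such that:
\begin{enumerate}
\item[(i)] For every terminal $A$ there are unit flows, one from each $c\in\HH$ to $T\setminus\{A\}$, with total load at most $1$ on each non-terminal. The flow from $c$ visits no other vertex of $\HH$.
\item[(ii)] For every set $Z$ of non-terminals,
\[
\sum_{B\in T}\big(\iso_{Z\cap\HH}(B)-\iso_Z(B)\big)\le3|Z\setminus\HH|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{$T$-path} joins two distinct terminals through non-terminals. Give the non-terminals lengths $\ell_v\ge0$ of minimum sum such that every $T$-path has length at least $1$. Terminals have length $0$. The dual LP puts weights on $T$-paths, with load at most $1$ on each non-terminal. Fix an optimal dual solution, and call a path \emph{used} if its weight is positive. By complementary slackness, used paths have length exactly $1$, and vertices of positive length have load exactly $1$.

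Let $U_B$ be the set of vertices reachable from $B$ by a path whose vertices all have length $0$. Let $\partial_B$ be the set of neighbors of $U_B$ outside $U_B$, and let $\bar U_B=U_B\cup\partial_B$. The sets $U_B$ are disjoint, and all vertices of $\partial_B$ have positive length. Let $\HH$ consist of the vertices that lie in at least two of the sets $\partial_B$. Then every hub has length at least $1$, and every other vertex lies in at most one $\bar U_B$.

If a used path contains a hub, then that hub is its only vertex of positive length. To obtain (i), follow each used path through $c$ from $c$ to an end other than $A$.

\textbf{Routes.}
Let $\pi$ be a used path through some $v\in\partial_B$. Orient it towards an end $B'\ne B$. Since $v$ is adjacent to $U_B$, the part from $v$ to $B'$ has length at least $1$. So the part before $v$ has length $0$, and the part after $v$ has length $1-\ell_v<1$.

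The part after $v$ therefore contains no hub. It also avoids $\bar U_B$, as otherwise $B$ could reach $B'$ with length less than $1$. In particular, $v$ is the only vertex of $\partial_B$ on $\pi$. If $v$ is not a hub, then $\pi$ starts at $B$, because the part before $v$ has length $0$. We call the part from $v$ to $B'$, with the weight of $\pi$, a \emph{$(B,v)$-route}. The $(B,v)$-routes have total weight $1$.

\textbf{Disjoint cuts.}
Fix $Z$, and let $Z'=Z\setminus\HH$. For a vertex set $X$ of $\Gamma-Z$, let $\nabla X$ be the set of its outside neighbors in $\Gamma-Z$, and let $\bar X=X\cup\nabla X$. Then $\iso_Z(B)$ is the minimum of $|\nabla X|$ over sets $X\ni B$ with $\bar X\cap T=\{B\}$. Let $X_B$ be an inclusion-minimal minimizer, and let $F_B=\nabla X_B$.

The sets $X_B$ are disjoint. Indeed, for any $X$ and $X'$,
\[
\nabla(X\setminus\bar X')\subseteq(\nabla X\setminus X')\cup(\nabla X'\cap X).
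\]
Together with the symmetric inclusion, this gives
\[
|\nabla(X\setminus\bar X')|+|\nabla(X'\setminus\bar X)|\le|\nabla X|+|\nabla X'|.
\]
For $X=X_B$ and $X'=X_{B'}$, the two differences are feasible for $B$ and $B'$ respectively. So both are minimizers, and minimality gives $X_B\cap\bar X_{B'}=\emptyset$.

\textbf{Proof of (ii).}
In $\Gamma-(Z\cap\HH)$, every outside neighbor of $U_B\cap X_B$ lies in
\[
\big((F_B\cup Z')\cap\bar U_B\big)\cup(\partial_B\cap X_B).
\]
So this set of non-terminals isolates $B$ in that graph. To bound its size, take the $(B,v)$-routes for all $v\in\partial_B\cap X_B$. They come from distinct used paths, so they put load at most $1$ on each non-terminal. Let $\mu_B$ be their total load on $Z'$. Each route must leave $X_B$, and it does so at a vertex of $(F_B\setminus\bar U_B)\cup Z'$. Hence $|\partial_B\cap X_B|\le|F_B\setminus\bar U_B|+\mu_B$, and
\[
\iso_{Z\cap\HH}(B)\le|F_B|+|Z'\cap\bar U_B|+\mu_B.
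\]
Now sum over $B$. Since $Z'$ contains no hub, $\sum_B|Z'\cap\bar U_B|\le|Z'|$. A used path with a hub $v$ serves only the terminal $B$ with $v\in X_B$, and there is at most one. A used path without a hub serves only its two ends. So $\sum_B\mu_B\le2|Z'|$, and (ii) follows.
\end{proof}

\subsection{Merging and Retiring Groups}
Algorithm~\ref{alg} keeps a family $T$ of active groups of points of $Y_0$. In each round it contracts the active groups into terminals. It then merges some of them and retires some others. Points of retired groups become ordinary non-terminals, so paths can still pass through them. Distinct groups are never adjacent, so the terminals form an independent set.

Round $i$ uses two scores. In both, $Z$ ranges over sets of non-terminals \emph{disjoint from $Y_i$}. For $W\subseteq T$ and a coloring $\chi:T\to\{1,\dots,q\}$, let
\begin{align*}
\Phi(W)&=\min_Z\Big(4|Z|+\sum_{B\in W}\min\{t,\iso_Z(B)\}\Big),\\
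E(\chi)&=\min\{|Z|:\text{no path in }\Gamma-Z\text{ joins terminals of different colors}\}.
\end{align*}
If no such $Z$ exists, then $E(\chi)=\infty$. The option of deleting $Z$ keeps the sensitivity of $\Phi$ small. The fresh sample $Y_i$ prevents $Z$ from cutting off a well-connected terminal.

\begin{algorithm}[htbp]
\caption{Semi-Private Components}\label{alg}
\begin{algorithmic}[1]
\Require Private set $P$, public sets $Y_0,\dots,Y_R$
\State $T\gets$ the components of $G[Y_0]$
\For{$i=1,\dots,R$}
\State $\Gamma\gets G[P\cup Y_0\cup\dots\cup Y_R]$, with each group of $T$ contracted
\State Draw $W\subseteq T$ with probability proportional to $\exp(\eps_0(\Phi(W)-t|W|/2))$
\State Draw $\chi$ with probability proportional to $\exp(-\eps_0E(\chi))$
\State Retire every group that is outside $W$ and has a unique color
\State Merge the groups that share a color
\EndFor
\State \textbf{Output} the partition $\Pi$ into retired and active groups
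\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:keep}
Let $\Y$ be a $p$-sample of $P$, and condition on the history before round $i$. A terminal $A$ with $\iso_\emptyset(A)\ge\tau_0$ is retired in round $i$ with probability at most $2q^{-20}$.
\end{lemma}
\begin{proof}
Here $\Gamma$ is a contraction of $G[P]$, so $\Gamma$ and $\HH$ are independent of $Y_i$. We first show that, except with probability $e^{-t/2}$,
\begin{equation}\label{eq:escape}
\iso_{\HH\setminus Y_i}(A)\ge t.
\end{equation}
By Menger's theorem, there are $\tau_0$ internally disjoint $T$-paths starting at $A$. If at least half of them avoid $\HH$, then \eqref{eq:escape} holds.

Otherwise, cut off each path that meets $\HH$ at its first hub. This gives at least $\tau_0/2$ distinct hubs. By a Chernoff bound, at least $p\tau_0/4\ge2t$ of them lie in $Y_i$, except with probability $e^{-p\tau_0/16}\le e^{-t/2}$. Send one unit from $A$ to each of these along its path, and onwards by Lemma~\ref{lem:hub}(i). This flow has value at least $2t$, avoids $\HH\setminus Y_i$, and has load at most $2$ on each non-terminal. So \eqref{eq:escape} holds.

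Assume \eqref{eq:escape}. Take any $W\not\ni A$, and let $Z$ attain $\Phi(W\cup\{A\})$. By Lemma~\ref{lem:hub}(ii), replacing $Z$ with $Z\cap\HH$ saves $4|Z\setminus\HH|$ and costs at most $3|Z\setminus\HH|$. Hence $Z\subseteq\HH\setminus Y_i$, and $\iso_Z(A)\ge t$. It follows that $\Phi(W\cup\{A\})\ge\Phi(W)+t$.

Thus $W\cup\{A\}$ is at least $e^{\eps_0t/2}$ times as likely as $W$. So the drawn set omits $A$ with probability at most $e^{-\eps_0t/2}$. Both failure probabilities are at most $q^{-20}$.
\end{proof}

\begin{lemma}\label{lem:progress}
A round that starts with $m\ge1$ active groups ends with at most $7m/8$, except with probability $2/q$.
\end{lemma}
\begin{proof}
The empty set and the constant colorings have score $0$. By Theorem~\ref{thm:em}, except with probability $2/q$,
\[
\Phi(W)\ge\frac{t|W|}2-\frac{2m\ln q}{\eps_0}
\qquad\text{and}\qquad
E(\chi)\le\frac{2m\ln q}{\eps_0}.
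\]
Let $W'$ consist of the terminals in $W$ that have a unique color. A set $Z$ attaining $E(\chi)$ has $\iso_Z(B)=0$ for all $B\in W'$. Hence $\Phi(W)\le4E(\chi)+t|W\setminus W'|$. Since $10\ln q/\eps_0\le t/4$, the three inequalities give $|W\setminus W'|\ge|W|/2-m/4$. So $|W'|\le3m/4$.

Every group outside $W'$ is retired or merged. At most $|W'|+(m-|W'|)/2\le7m/8$ groups remain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
\textbf{Privacy.} Fix $\Y$ and the earlier draws, and add a vertex $v$ to $P$. If $v$ lies in some $Y_j$, then $\Gamma$ does not change. Otherwise $v$ is a new non-terminal that may be put in $Z$. Then $\Phi$ grows by between $0$ and $4$, and $E$ grows by between $0$ and $1$. In particular, the colorings with $E=\infty$ stay the same. Each round is therefore $10\eps_0$-DP, and $R$ rounds are $\eps_1$-DP.

\textbf{Item 1.} Call it a \emph{collision} if terminals in different components of $G[P]$ receive the same color. Before the first collision, every group lies in one component. Then $E$ is invariant under permuting the colors within a single component, so a given pair collides with probability $1/q$. The probability of any collision is at most $Rn^2/q$. Without a collision, item~1 holds.

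\textbf{Item 2.} By Lemmas~\ref{lem:keep} and~\ref{lem:progress}, except with probability
\[
R\big(n^2/q+2nq^{-20}+2/q\big)\le0.01,
\]
there is no collision, no terminal with $\iso_\emptyset\ge\tau_0$ is retired, and every round makes progress. Since $(7/8)^Rn<1$, all groups are then retired.

Let $A\ne A'$ be classes, with $A$ retired no later than $A'$. In the round in which $A$ is retired, $A'$ is a union of other active groups. Since $\iso_\emptyset(A)<\tau_0$ in that round, the required set $F$ exists.

\textbf{Independence.} Let $\Pi^*$ be the result of running the algorithm separately on each component of $G[P]$. As long as every group lies in one component, $\Phi$ and $E$ are sums over components, so both draws factorize. The two processes can thus be coupled to agree unless a collision occurs.
\end{proof}

\section{Removing the Public Sample}\label{sec:remove}

This section does not use the graph $G$. Let $\A$ be any $\eps_1$-semi-private mechanism with finitely many outputs. Let $f_1,\dots,f_m$ be arbitrary $[0,1]$-valued functions of $\Y$ and the output. Define $g(P)\in[0,1]^m$ by
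\[
g_j(P)=\mathbb E\,f_j(\Y,\A(P,\Y)),\qquad\text{where $\Y$ is a $p$-sample of $P$}.
\]
Put $U=(R+1)|V|$ and $\iota=\eps_1+2(R+1)p\ln U$. Throughout this section, $\|\cdot\|$ is the $\ell_\infty$ norm.

\begin{theorem}\label{thm:remove}
There is an absolute constant $c$ such that the following holds for all $\eps\in(0,1]$ and $\beta\in(0,1/2]$. If
\[
\iota\le\frac{\eps}{2^{c\sqrt{\log_2 n}}\,\ln(m/(\eps\beta))},
\]
then some $\eps$-DP mechanism outputs $y$ with $\|y-g(P)\|\le0.01$ with probability at least $1-\beta$.
\end{theorem}

We first show that $g$ takes few essentially different values near any dataset. We then use this to raise the success probability of a trivial mechanism step by step.

\subsection{Local Covers}

\begin{lemma}\label{lem:cover}
Let $\xi\in(0,1)$ and $k=\lceil8\ln(8m)/\xi^2\rceil$. For every $P$ and integer $r\ge0$, the set $\{g(Q):|P\triangle Q|\le r\}$ can be split into at most $4^{k+1}e^{k\iota r}$ parts of diameter at most $\xi$.
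\end{lemma}
\begin{proof}
View a tuple $\Y$ as a string of $U$ bits. Fix $Q$ with $|P\triangle Q|\le r$. We compare two experiments, each of which produces a triple $(\Y,\Y',o)$. In both, $\Y$ is a $p$-sample of $P$.
\begin{itemize}
\item In the \emph{true} experiment, $\Y'$ is a $p$-sample of $Q$ that agrees with $\Y$ on $P\cap Q$, and $o\sim\A(Q,\Y')$.
\item In the \emph{reference} experiment, $\Y'$ is obtained by flipping each bit of $\Y$ independently with probability $1/U$, and $o\sim\A(P,\Y')$. This experiment does not depend on $Q$.
\end{itemize}
Let $X$ be the Hamming distance between $\Y$ and $\Y'$. We have $(1-1/U)^U\ge1/4$. By group privacy, the reference probability of any triple is therefore at least $\frac14U^{-X}e^{-\eps_1r}$ times its true probability.

Now take $k$ independent triples, and let $\bar f$ be the average of their vectors $(f_j(\Y',o))_j$. In the true experiment, Hoeffding's inequality gives $\|\bar f-g(Q)\|\le\xi/4$ with probability at least $3/4$. By Markov's inequality, the $k$ values of $X$ sum to at most $2k(R+1)pr$ with probability at least $1/2$. Both events hold with probability at least $1/4$. So in the reference experiment,
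\[
\Pr\big[\|\bar f-g(Q)\|\le\xi/4\big]\ge4^{-k-1}e^{-k\iota r}.
\]
These events are disjoint for values $g(Q)$ that are more than $\xi/2$ apart. A maximal family of such values thus has at most $4^{k+1}e^{k\iota r}$ members. Assign every value to a nearest member.
\end{proof}

\subsection{Raising the Success Probability}
Let $O$ be the finite set of all values of $g$. We describe a mechanism with outputs in $O$ by its distributions $w_P$. Call it \emph{$(\sigma,b,L)$-good} if it is $\sigma$-DP and
\[
w_P(\{y:\|y-g(P)\|\le b\})\ge e^{-L}\qquad\text{for every }P.
\]

\begin{lemma}\label{lem:step}
Let $\xi$ and $k$ be as in Lemma~\ref{lem:cover}. Let $C\ge2$ be an integer, let $\lambda\ge2k\iota$, and put $H=C\,4^{k+1}(1+2/\lambda)$. If there is a $(\sigma,b,L)$-good mechanism, then there is a $(4\sigma+2\lambda,\ b+C\xi,\ L/C+\ln H)$-good mechanism.
\end{lemma}
\begin{proof}
Let $D_i(Q)=\{y\in O:\|y-g(Q)\|\le b+i\xi\}$. By pure DP, all the $w_P$ have the same support, so $w_P(D_i(Q))>0$ for all $P$, $Q$ and $i\ge0$. Define
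\[
h_P(y)=\max_{Q}\ \max_{0\le i<C}\ e^{-\lambda|P\triangle Q|}\,
\frac{w_P(y)\,\mathbf 1[y\in D_i(Q)]}{w_P(D_{i+1}(Q))}.
\]
The new mechanism draws $y$ with probability proportional to $h_P(y)$.

\textbf{Privacy.} When $P$ moves to a neighbor, each term changes by a factor of at most $e^{2\sigma+\lambda}$. The same is then true of $h_P(y)$ and of $\sum_yh_P(y)$.

\textbf{Total weight.} Fix $r$ and $i$. Use Lemma~\ref{lem:cover} to split the datasets $Q$ with $|P\triangle Q|=r$ into parts. For one part, let $D$ be the union of its sets $D_i(Q)$. Then $D\subseteq D_{i+1}(Q)$ for every $Q$ in the part. So the maximum over this part is at most $e^{-\lambda r}w_P(y)\mathbf 1[y\in D]/w_P(D)$, which sums to $e^{-\lambda r}$ over $y$. Adding up over parts, $i$ and $r$,
\[
\sum_yh_P(y)\le C\sum_{r\ge0}4^{k+1}e^{k\iota r-\lambda r}\le H.
\]

\textbf{Accurate weight.} The $C$ ratios $w_P(D_i(P))/w_P(D_{i+1}(P))$ have product at least $e^{-L}$, so one of them is at least $e^{-L/C}$. The term with that $i$ and $Q=P$ shows that $h_P$ puts weight at least $e^{-L/C}$ on $D_C(P)$. Dividing by the total weight completes the proof.
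\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:remove}]
Set
\[
J=\big\lceil\sqrt{\log_2n}\,\big\rceil,\qquad C=2^J,\qquad
\xi=\frac{0.005}{1+JC},\qquad\lambda=\frac{\eps}{4^{J+1}},
\]
and let $\theta=200(1+2\ln H+\ln(1/\beta))$. Both $k$ and $\theta$ are at most $2^{O(J)}\ln(m/(\eps\beta))$. For large enough $c$, the hypothesis therefore gives $2k\iota\le\lambda$ and $\theta\iota\le\eps/4$.

Apply Lemma~\ref{lem:cover} with $P=\emptyset$ and $r=n$, and pick one value from each part. A uniform choice among these values ignores the data, and it is $(0,\xi,n+\ln H)$-good. Now apply Lemma~\ref{lem:step} $J$ times. The privacy parameter becomes at most $4^J\lambda=\eps/4$. Since $C^J\ge n$, we obtain a mechanism $w$ that is $(\eps/4,\ 0.005,\ 1+2\ln H)$-good.

Finally, output $y$ with probability proportional to $w_P(y)\,e^{-\theta\|y-g(P)\|}$. For neighbors $P$ and $P'$, the $p$-samples can be coupled to agree except with probability $(R+1)p$. Hence $\|g(P)-g(P')\|\le(R+1)p+\eps_1\le\iota$. The privacy parameter is thus at most $2(\eps/4+\theta\iota)\le\eps$.

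Outputs with error above $0.01$ have total weight at most $e^{-0.01\theta}$. All outputs together have weight at least $e^{-1-2\ln H-0.005\theta}$. The ratio of these two bounds is $\beta$.
\end{proof}

\section{DP-DBSCAN with Ratio One}\label{sec:main}

\subsection{Node-Private Connected Components}

\begin{theorem}\label{thm:graph}
For every graph $G$, $\eps\in(0,1]$ and $\beta\in(0,1/2]$, there are an integer
\[
\tau_1=2^{O(\sqrt{\log n})}\,\eps^{-2}\log^3(|V|/(\eps\beta))
\]
and an $\eps$-DP mechanism that outputs a family of subsets of $V$. With probability at least $1-\beta$, both of the following hold.
\begin{enumerate}
\item Let $K\subseteq P$ be nonempty, and let $K^\circ$ be the set of vertices whose closed neighborhood contains more than $\tau_1$ points of $K$. Suppose that $K\subseteq K^\circ$, and that $K\setminus F$ lies in one component of $G[P\setminus F]$ whenever $|F|\le\tau_1$. Then some output set contains $K^\circ$. This holds for all such $K$ simultaneously.
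\item Every output set is covered by a single component of $G[P]$.
\end{enumerate}
\end{theorem}

\begin{proof}
The classes of $\Pi$ cannot be published, so we name them by public tuples. Let $s=\lceil\log_2(100n)\rceil$. For $a\in V^s$ and $v\in V$, let $f_{a,v}$ indicate the following event: exactly one class of $\Pi$ covers all entries of $a$, and that class also covers $v$. There are $m=|V|^{s+1}$ such tests.

Let $\iota_0\le1$ be the upper bound on $\iota$ in Theorem~\ref{thm:remove}. Take $\A$ to be Algorithm~\ref{alg} with $\eps_1=\iota_0/2$ and $p=\iota_0/(4(R+1)\ln U)$. Then $\tau_1=2\tau_0=O(R^2\ln q\,\ln U/\iota_0^2)$ has the claimed size. Theorem~\ref{thm:remove} gives $\eps$-DP estimates $y_{a,v}$ of the probabilities $g_{a,v}(P)$. We output the nonempty sets among
\[
S_a=\{v:y_{a,v}\ge3/4\}.
\]
From now on, assume that all estimates are within $0.01$ of the truth.

\textbf{Item 1.} A vertex of $K^\circ$ fails to be covered by $K\cap Y_0$ with probability at most $e^{-p\tau_1}\le0.01/n$. So with probability at least $0.98$, both items of Theorem~\ref{thm:semi} hold and $K\cap Y_0$ covers $K$. Consider such an outcome.

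Two points of $K$ cannot be separated by fewer than $\tau_0$ other points. Hence $K\cap Y_0$ lies in one class $A$. Let $A'$ be another class, and let $F$ be its separator from $A$. All of $K\setminus F$ is connected to $A$ in $G[P\setminus F]$, so $A'$ covers no point of $K\setminus F$. Thus $A'$ covers fewer than $\tau_0\le|K|/2$ points of $K$.

For uniform $a\in K^s$, some class other than $A$ covers $a$ with probability at most $n2^{-s}\le0.01$. By averaging, there is a fixed $a$ for which the following holds with probability at least $0.97$: exactly one class covers $a$, and that class contains $K\cap Y_0$. For this $a$ and every $v\in K^\circ$, we get $g_{a,v}\ge0.96$. Therefore $K^\circ\subseteq S_a$.

\textbf{Item 2.} Let $S_a\ne\emptyset$. For each $v\in S_a$, we have $g_{a,v}\ge0.74$, so $\Pi^*$ passes the test $f_{a,v}$ with probability at least $0.73$.

For a component $C$ of $G[P]$, let $\mathcal E_C$ be the event that some class of $\Pi^*$ inside $C$ covers $a$. These events are independent, and exactly one of them occurs with probability at least $0.73$. If all of them had probability at most $1/2$, an odd number would occur with probability
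\[
\frac12\Big(1-\prod_C(1-2\Pr[\mathcal E_C])\Big)\le\frac12,
\]
which is a contradiction. So we can fix $C$ with $\Pr[\mathcal E_C]>1/2$.

For each $v\in S_a$, some outcome satisfies both $\mathcal E_C$ and $f_{a,v}=1$. In that outcome, the unique class covering $a$ lies in $C$ and covers $v$. Hence $C$ covers all of $S_a$.
\end{proof}

\subsection{From Components to Spans}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use two steps, each with parameters $\eps/2$ and $\beta/2$. Let $\tau_1$ and $p$ be as in Theorem~\ref{thm:graph} for these parameters and $V=\LL\times\{1,\dots,n\}$. Put $\tau=\max\{\tau_1,\lceil80/(p\zeta)\rceil\}$, which has the claimed size.

\textbf{Dense locations.} For $l\in\LL$, let $f_l$ indicate that $|Y_0\cap\B(l,\alpha)|\ge p(M+M^+)/2$. The correct value is $0$ if the ball holds fewer than $M$ points of $P$, and $1$ if it holds at least $M^+$. In both cases, by Chebyshev's inequality, $f_l$ is wrong with probability at most
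\[
\frac{4M^+}{p(\zeta M+\tau)^2}\le\frac{8}{p\zeta\tau}\le0.1,
\]
where we used $M^+\le2(\zeta M+\tau)/\zeta$. Apply Theorem~\ref{thm:remove} to these $N$ tests, with a mechanism $\A$ whose output is constant. Let $D$ be the set of locations whose estimate is at least $1/2$. With probability at least $1-\beta/2$,
\[
\{l:|\B(l,\alpha)\cap P|\ge M^+\}\ \subseteq\ D\ \subseteq\ \{l:|\B(l,\alpha)\cap P|\ge M\}.
\]

\textbf{Spans.} Let $P_D$ consist of the points of $P$ located in $D$. Run Theorem~\ref{thm:graph} on $P_D$, and replace each output set by the set of its locations. For fixed $D$, neighboring inputs give equal or neighboring sets $P_D$. The whole mechanism is therefore $\eps$-DP.

Suppose both steps succeed. All points of $P_D$ are $(\alpha,M)$-core points of $P$, so each component of $G[P_D]$ lies in one $(\alpha,M)$-cluster. This gives Condition~2.

Now let $K$ be a robust cluster. For every $F$, all $(\alpha,M^+)$-core points of $P\setminus F$ lie in $P_D$. By (a), we get $K\subseteq P_D$, and $K\setminus F$ lies in one component of $G[P_D\setminus F]$ whenever $|F|\le\tau$. By (b), we get $K\subseteq K^\circ$. So some output set contains $K^\circ$, whose locations include $\Span_\tau(K)$. This gives Condition~1.
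\end{proof}

\begin{corollary}[Euclidean Space]
Let $\LL=[0,1]^d$ and $\alpha,\eta\in(0,1)$. There is an $\eps$-DP mechanism that, with probability at least $1-\beta$, satisfies Condition~1 of Definition~\ref{def:exact} at radius $\alpha$ and Condition~2 at radius $(1+\eta)\alpha$, where
\[
\tau=\frac{2^{O(\sqrt{\log n})}}{\zeta\eps^2}\Big(d\log\frac{2d}{\eta\alpha}+\log\frac1{\eps\beta}\Big)^3.
\]
\end{corollary}
\begin{proof}
Round every location to a grid, moving it by at most $\eta\alpha/4$. This takes $\log N=O(d\log\frac{2d}{\eta\alpha})$. Apply Theorem~\ref{thm:main} on the grid with radius $\alpha'=(1+\eta/2)\alpha$, and output the preimages of the published sets.

A distance below $\alpha$ is below $\alpha'$ after rounding, which gives Condition~1. A rounded distance below $\alpha'$ was below $(1+\eta)\alpha$ before rounding, which gives Condition~2.
\end{proof}

\section{Limitations}
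The mechanism enumerates datasets and solves multiway cut problems, so it is far from efficient. In constant dimension, the ratio-$(3+\eta)$ algorithm of~\cite{QY} runs in linear time and has a smaller, purely additive slack in density.

We do not claim that $\tau$ is optimal. The factor $2^{O(\sqrt{\log n})}$ comes only from iterating Lemma~\ref{lem:step}, and all other losses in $n$ are polylogarithmic. Finally, Section~\ref{sec:lower} justifies the deletions and the factor $1+\zeta$ in Definition~\ref{def:robust}, but we do not know whether requirement~(b) can be weakened to allow the $\tau+1$ neighbors to lie outside $K$.

\end{document}
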